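# Optimal dilution and the minimum threshold of the three-state layered neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best retrieval performance of a three-state layered Hebbian network at zero temperature is determined exactly in the limit of large layers. The optimization runs over all wirings in which the synapses are deleted or rescaled by non-negative, pattern-independent factors and no single input dominates a neuron. The optimum obeys a scalar recursion and is approached by random dilution with two populations per layer. For pattern activity $a\le1/3$, retrieval through arbitrarily many layers is possible if and only if thresholds may exceed $b_c(a)$ times the width of the crosstalk noise, where $b_c=1$ for $a\le1/5$. Below this value, and for $a<1/3$, the optimal number of patterns per neuron at depth $L$ decays as $L^{-2}$, with an explicit constant. Dilution attains this law, whereas the uniform fully connected network fails at every positive load beyond a finite depth. The boundary cases have exponents $3/2$, $4/3$ and $1$.

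## 1. Introduction

Layered feed-forward networks [1] and extremely diluted asymmetric networks [2] are classical models of associative memory with an exactly solvable dynamics. Both have been extended to neurons with three or more states [3,4] (see [5] for a review). When the patterns have low activity, the performance depends strongly on the threshold. It is improved by thresholds proportional to the width of the crosstalk noise [6,7] and, in some regimes, by other learning rules [8].

Random deletion of synapses acts as an additional noise [1,9], and it has also been studied in chains of recurrent layers [10]. Theumann and Erichsen [11] solved the three-state layered network in which every synapse is kept with the same probability $c$. Their numerical solutions show that dilution raises the information per synapse and makes retrieval less sensitive to the threshold, as long as some minimum threshold is exceeded. Each of these works treats a prescribed wiring. To our knowledge, the best possible wiring has not been determined, and neither has the minimum threshold.

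The aim of this work is to settle both questions at zero temperature. We allow every non-negative, pattern-independent wiring without dominant inputs, and we let the layer size $N$ tend to infinity at fixed depth $L$. We obtain the exact optimum for every activity, load and depth, and for every set of allowed ratios of threshold to noise width (Theorem 2).

When these ratios are unrestricted, deleting synapses is never needed. When they are low, dilution can be decisive (Theorem 5). For instance, take zero thresholds on the hidden layers and activity $a<1/3$. The largest number $p$ of patterns that any of these wirings can deliver with output signal-to-noise ratio $X$ satisfies

$$
\frac pN\sim\frac{6}{\pi(1-3a)X^2L^2}\qquad(L\to\infty).\tag{1}
$$

A network that attains (1) keeps a fraction of order $L^{-2}$ of the synapses onto its hidden layers.

Our starting point is the signal-to-noise analysis of [1,4,11], which we prove for inhomogeneous wirings. The value $a=1/3$ is where the fourth cumulant of a pattern bit changes sign. The comparison between the gain for the signal and the gain for the noise, which underlies our minimum threshold, is familiar as a stability condition in independent component analysis [12].

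The paper is organized as follows. Section 2 defines the model. Section 3 gives the recursion relations, first for an arbitrary wiring and then for the optimal one. Section 4 obtains the minimum threshold and the storage capacity, and Section 5 contains our conclusions.

## 2. The Model

There are layers $t=0,\dots,L$, each with $N$ neurons $\sigma_i^t\in\{-1,0,1\}$. The pattern bits $\xi_i^{\mu,t}$, $\mu=1,\dots,p$, are independent copies of a variable $\xi$ with

$$\mathrm{Prob}(\xi=\pm1)=a/2,\qquad \mathrm{Prob}(\xi=0)=1-a,\qquad 0<a\le1.$$

We let $N\to\infty$ at fixed $a$ and $L$, with $p/N\to\gamma\in(0,\infty)$. The input is a stored pattern, $\sigma^0=\xi^{1,0}$. For $t\ge1$ the couplings, local fields and states are

$$
J_{ij}^t=\frac{w_{ij}^t}{a}\sum_{\mu=1}^p\xi_i^{\mu,t}\xi_j^{\mu,t-1},\qquad
h_i^t=\sum_jJ_{ij}^t\sigma_j^{t-1},\qquad
\sigma_i^t=\mathrm{sign}(h_i^t)\,\mathbf 1\{|h_i^t|>\theta_i^t\}.\tag{2}
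$$

The *wiring* $w$ and the thresholds $\theta_i^t\ge0$ may depend on $N$ but not on the patterns. We assume that no row of the wiring vanishes and that no single input dominates:

$$
\max_{t,i,j}\ \frac{(w_{ij}^t)^2}{\sum_k(w_{ik}^t)^2}\longrightarrow0.\tag{3}
$$

For pure dilution, $w_{ij}^t\in\{0,1\}$, this only says that the smallest number of inputs tends to infinity, however slowly. Modular and short-range wirings are therefore included. The model of [11] has $w_{ij}^t=c_{ij}^t/(cN)$, with independent $c_{ij}^t\in\{0,1\}$ of mean $c$, and its load per connection is $\alpha=\gamma/c$.

We show in Section 3 that $h_i^t$ behaves as $m_i^t\xi_i^{1,t}+\Delta_i^tz$, where $z$ is a standard Gaussian variable. The numbers $m_i^t$ and $\Delta_i^t$ are fixed by the wiring and by the thresholds of earlier layers. Rescaling a row of $w$ together with its threshold has no effect, so the relevant variables are

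$$
x_i^t=m_i^t/\Delta_i^t,\qquad b_i^t=\theta_i^t/\Delta_i^t.\tag{4}
$$

We call them the *signal-to-noise ratio* and the *relative threshold*. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. A neuron whose pattern bit is zero fires with limiting probability $2\Phi(-b_i^t)$.

We always assume that the $b_i^t$ stay bounded as $N\to\infty$. Given a non-empty set $B\subset[0,\infty)$, a network is **$B$-admissible** if $w\ge0$ and $b_i^t\in B$ on the hidden layers $1\le t<L$.

Performance is measured by $x_i^L$. An output neuron with ratio $x$ and relative threshold $x/2$ makes an error with limiting probability at most $2\Phi(-x/2)$. Conversely, its limiting contribution to the retrieval overlap is at most $\mathrm{erf}(x/\sqrt2)$, whatever its threshold.

## 3. Recursion Relations

For real $x$ and $b$ define

$$
\begin{aligned}
F(x,b)&=\Phi(x-b)-\Phi(-x-b),\\
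q(x,b)&=a[\Phi(x-b)+\Phi(-x-b)]+2(1-a)\Phi(-b),\\
\chi(x,b)&=a\,\partial_xF(x,b)+(1-a)\,\partial_xF(0,b).
\end{aligned}\tag{5}
$$

For a neuron $\sigma$ with field $x\xi+z$ and threshold $b\ge0$, these equal $E[\xi\sigma]/a$, $E[\sigma^2]$ and $E[z\sigma]$. In that case $0<\chi\le1$ and $q\ge2\Phi(-b)$. For $x>0$ we also have $0<F\le\mathrm{erf}(x/\sqrt2)$ and $q\ge aF$.

To record the correlations of the noise, we attach orthonormal vectors $e_j^t$ to the neurons. Put $F_j^0=1$, $q_j^0=a$ and $Y_j^0=\sqrt{\gamma Na}\,e_j^0$. For $t\ge1$ define

$$
m_i^t=\sum_jw_{ij}^tF_j^{t-1},\qquad U_i^t=\sum_jw_{ij}^tY_j^{t-1},\qquad \Delta_i^t=\|U_i^t\|,\tag{6}
$$

$$
Y_i^t=\chi_i^t\,\frac{U_i^t}{\Delta_i^t}+\sqrt{\gamma Nq_i^t}\;e_i^t,\tag{7}
$$

where $F_i^t,q_i^t,\chi_i^t$ are the functions (5) at $(x_i^t,b_i^t)$. The first term of (7) is the noise that a neuron inherits, and the second is the noise that it creates. Writing $w=w^{t+1}$, we have

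$$
U_i^{t+1}\!\cdot U_k^{t+1}=\sum_{j,j'}w_{ij}w_{kj'}\frac{\chi_j^t\chi_{j'}^t}{\Delta_j^t\Delta_{j'}^t}\,U_j^t\!\cdot U_{j'}^t+\gamma N\sum_jw_{ij}w_{kj}q_j^t,\tag{8}
$$

where the first sum is absent for $t=0$.

**Proposition 1.** *Assume (3) and bounded relative thresholds. The weights may have either sign. For $1\le t\le L$, the pair $(\xi_i^{1,t},\,h_i^t/\Delta_i^t-x_i^t\xi_i^{1,t})$ converges in distribution to the independent pair $(\xi,z)$, uniformly in $i$. Moreover,*

$$\frac1{aN}\sum_i\xi_i^{1,t}\sigma_i^t-\frac1N\sum_iF_i^t\longrightarrow0\quad\text{in probability.}$$

*Proof.* Rescale the rows so that $\sum_jw_{ij}^2=1/N$. Then $\sum_j|w_{ij}|\le1$ and $\max w_{ij}^2=o(1/N)$. Consequently $|m_i^t|\le1$ and $\gamma\min_jq_j^{t-1}\le(\Delta_i^t)^2\le1+\gamma$, so the widths are bounded away from zero.

Let $\zeta_i^t=a^{-1/2}(\xi_i^{\mu,t})_{\mu>1}$. The field is exactly $h_i^t=\tilde m_i^t\xi_i^{1,t}+u_i^t\cdot\zeta_i^t$, where

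$$\tilde m_i^t=\frac1a\sum_jw_{ij}^t\xi_j^{1,t-1}\sigma_j^{t-1},\qquad u_i^t=\sum_jw_{ij}^t\sigma_j^{t-1}\zeta_j^{t-1}.$$

Write $\approx$ when a difference tends to zero in probability, at a rate uniform in the site indices. For bounded quantities this is uniform convergence in mean, so it survives summation against weights of bounded absolute sum. We prove by induction that

$$
\tilde m_i^t\approx m_i^t,\qquad u_i^t\cdot u_k^t\approx U_i^t\cdot U_k^t,\qquad \|u_i^t\|_\infty\approx0.\tag{9}
$$

Let $E_t$ be the average over the patterns of layer $t$, with the earlier layers fixed. Under $E_t$ the sites of layer $t$ are independent. Assume (9) for this layer and omit the index $t$. By the Berry–Esseen theorem, $u_j\cdot\zeta_j/\|u_j\|$ is asymptotically standard Gaussian under $E_t$, and it is independent of $\xi_j^1$. This gives the first assertion for layer $t$, together with

$$
E_t[\xi_j^1\sigma_j]/a\approx F_j,\qquad E_t[\sigma_j^2]\approx q_j.\tag{10}
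$$

The second assertion follows from (10) and Chebyshev's inequality.

Next put $v_j=E_t[\sigma_j\zeta_j]$. Bessel's inequality gives $\|v_j\|\le1$. We claim that

$$
\|v_j-\chi_ju_j/\Delta_j\|\approx0.\tag{11}
$$

Let $f$ be the response function of neuron $j$, and let $f_\varepsilon$ be its convolution with a Gaussian of width $\varepsilon$. By Bessel's inequality, replacing $f$ by $f_\varepsilon$ changes $v_j$ by at most $[E_t(f-f_\varepsilon)^2(h_j)]^{1/2}$. The Gaussian approximation bounds this by $O(\sqrt\varepsilon)$ plus a term $\approx0$. A Taylor expansion in the bounded variable $\zeta_j^\mu$ gives

$$E_t[\zeta_j^\mu f_\varepsilon(h_j)]=u_j^\mu\,E_tf_\varepsilon'(h_j)+O_\varepsilon\big((u_j^\mu)^2\big).$$

The remainders form a vector of norm $O_\varepsilon(\|u_j\|_\infty\|u_j\|)\approx0$. Finally, Gaussian integration by parts gives

$$E_tf_\varepsilon'(h_j)\approx E[zf_\varepsilon(m_j\xi+\Delta_jz)]/\Delta_j=\chi_j/\Delta_j+O(\sqrt\varepsilon).$$

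Letting $\varepsilon\to0$ proves (11). On the input layer (10) is exact and $v_j=0$, so the step that follows also starts the induction.

We pass to layer $t+1$. The conditional variance of $\tilde m_i^{t+1}$ is at most $1/(aN)$, so (10) gives the first part of (9). For the second part, put $\eta_j=\sigma_j\zeta_j-v_j$ and write

$$u_i^{t+1}=\bar u_i+\hat u_i,\qquad \bar u_i=\sum_jw_{ij}v_j,\qquad \hat u_i=\sum_jw_{ij}\eta_j.$$

Under $E_t$ the $\eta_j$ are independent and centred, with covariance matrices bounded by the identity. The contributions to $u_i^{t+1}\cdot u_k^{t+1}$ are as follows.

- By (9) and (11), $\bar u_i\cdot\bar u_k$ is $\approx$ the first sum in (8).
- The mixed terms vanish in the limit, since $E_t(\bar u_i\cdot\hat u_k)^2\le1/N$.
- The terms $j\ne j'$ of $\hat u_i\cdot\hat u_k$ have a sum with second moment at most $2p/N^2$.
- For the terms $j=j'$, we have $\|\eta_j\|^2=p\sigma_j^2+O(\sqrt p)$ in mean, and $\sum_j|w_{ij}w_{kj}|\le1/N$. Their sum is therefore $\approx p\sum_jw_{ij}w_{kj}\sigma_j^2$. This has conditional variance at most $p^2\sum_jw_{ij}^2w_{kj}^2=o(1)$, so by (10) it is $\approx$ the second sum in (8).

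For the third part, (9) and (11) give $\|\bar u_i\|_\infty\approx0$. Hoeffding's inequality gives $\mathrm{Prob}(\|\hat u_i\|_\infty>\delta)\le2p\,e^{-aN\delta^2/2}$. ∎

For uniform random dilution and a uniform threshold, let $s_t$ be the limit of $U_i^t\cdot U_k^t$ for $i\ne k$. Then (8) becomes

$$
s_{t+1}=\alpha c\,q^t+(\chi^t/\Delta^t)^2s_t,\qquad(\Delta^{t+1})^2=s_{t+1}+\alpha(1-c)q^t.\tag{12}
$$

These are the noise recursions of [11], with the load in their Eq. (20) read as $p/N=\alpha c$.

We turn to the optimization. For $x>0$ and $b\ge0$ put

$$
\lambda(x,b)=\frac{x\chi(x,b)}{F(x,b)},\qquad\tau(x,b)=\frac{\sqrt{q(x,b)}}{F(x,b)}.\tag{13}
$$

Thus $\lambda$ is the gain for inherited noise divided by the gain for the signal, and $\tau$ is the newly created noise per unit of signal. Since $q\ge aF$ and $F\le1$, we have $\tau^2\ge a$. Let

$$C(\rho)=\text{convex hull of }\ \{(\lambda(x,b),\tau(x,b)):\ 0<x\le\rho^{-1/2},\ b\in B\},$$

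and define

$$
\rho_1=\gamma a,\qquad\rho_{t+1}=\inf_{(\lambda,\tau)\in C(\rho_t)}\big(\rho_t\lambda^2+\gamma\tau^2\big).\tag{14}
$$

**Theorem 2.** *Fix $a,\gamma,L$ and $B$.*

*(i) In every $B$-admissible network, $x_i^t\le\rho_t^{-1/2}$ for all $i$ and all $1\le t\le L$.*

*(ii) For every $\varepsilon>0$, some $B$-admissible network has $x_i^L\ge\rho_L^{-1/2}-\varepsilon$ for all $i$ and all large $N$. It is obtained by independent random dilution, with at most two populations per layer. Each population has its own relative threshold, incoming connectivity and outgoing synaptic gain. If $B=\{0\}$, the weights can be taken in $\{0,1\}$.*

*(iii) If $B=[0,\infty)$, the network in (ii) can be chosen with no synapse deleted.*

*Proof.* (i) Since $w\ge0$, all $m_i^t$ and $F_i^t$ are positive. We construct unit vectors $\omega_t$, in the span of the $e_j^s$ with $s<t$, such that

$$
\omega_t\cdot U_i^t\ge\sqrt{\rho_t}\;m_i^t\quad\text{for every }i.\tag{15}
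$$

This gives (i), because $\Delta_i^t\ge\omega_t\cdot U_i^t$. Put $\bar e_t=N^{-1/2}\sum_je_j^t$. For $t=1$, the choice $\omega_1=\bar e_0$ gives equality in (15).

Assume (15) for $t$. Then $x_j^t\le\rho_t^{-1/2}$, so the pair $(\lambda_j,\tau_j)$ of every neuron on layer $t$ lies in $C(\rho_t)$. Consider the convex set

$$\{(\sqrt{\rho_t}\,\lambda,\sqrt\gamma\,\tau):(\lambda,\tau)\in C(\rho_t)\},$$

which lies in the positive quadrant. The point of its closure nearest to the origin has the form $\sqrt{\rho_{t+1}}\,(A_1,A_2)$, where $A_1,A_2\ge0$ and $A_1^2+A_2^2=1$. By convexity,

$$A_1\sqrt{\rho_t}\,\lambda_j+A_2\sqrt\gamma\,\tau_j\ge\sqrt{\rho_{t+1}}\quad\text{for every }j.$$

Set $\omega_{t+1}=A_1\omega_t+A_2\bar e_t$, which is a unit vector. By (7) and (15),

$$\omega_{t+1}\cdot Y_j^t\ \ge\ A_1\sqrt{\rho_t}\,\chi_j^tx_j^t+A_2\sqrt{\gamma q_j^t}\ \ge\ \sqrt{\rho_{t+1}}\,F_j^t.$$

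Summing against the non-negative weights $w_{ij}^{t+1}$ proves (15) for $t+1$.

(ii) We build the layers in turn so that, uniformly in $i\ne k$,

$$
m_i^t\to1,\qquad U_i^t\cdot U_k^t\to s_t.\tag{16}
$$

We also show that layer $t$ can be divided into two populations $\ell=1,2$ with any prescribed fractions $n_\ell$, relative thresholds $b_\ell\in B$ and limiting ratios $x_\ell\in(0,s_t^{-1/2}]$.

Suppose that this holds for $t$. Given $\pi_1,\pi_2>0$ with sum one, put

$$\bar\lambda=\sum_\ell\pi_\ell\lambda_\ell,\qquad\bar\tau=\sum_\ell\pi_\ell\tau_\ell,\qquad n_\ell=\pi_\ell\tau_\ell/\bar\tau.$$

For $j$ in population $\ell$, choose

$$
w_{ij}^{t+1}=\frac{c_{ij}}{c_iN}\,\frac{\bar\tau}{\sqrt{q_\ell}}.\tag{17}
$$

Here the $c_{ij}\in\{0,1\}$ are independent with mean $c_i\in(0,1]$, and $c_i$ depends only on the population of $i$.

Consider the number of inputs that a neuron receives from each population, and the number that two neurons share. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all these numbers are uniformly asymptotic to their means. Fix such a realization, which also satisfies (3).

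The sums of $w_{ij}F_j$ and of $w_{ij}\chi_j/\Delta_j$ over population $\ell$ tend to $\pi_\ell$ and $\pi_\ell\lambda_\ell$, respectively. The terms $j=j'$ in the first sum of (8) contribute $O(1/N)$. Hence (16) holds for $t+1$, with

$$
s_{t+1}=s_t\bar\lambda^2+\gamma\bar\tau^2,\qquad (x_i^{t+1})^{-2}\to s_{t+1}+\gamma\bar\tau^2\,(1/c_i-1).\tag{18}
$$

As $c_i$ ranges over $(0,1]$, the limiting ratio ranges over $(0,s_{t+1}^{-1/2}]$, as required. The first layer is obtained in the same way from $w_{ij}^1=c_{ij}/(c_iN)$, with $\bar\lambda=0$, $\bar\tau^2=a$ and $s_1=\rho_1$.

Two populations suffice to approach the infimum in (14). Indeed, every point of $C(\rho_t)$ lies in a triangle spanned by three generating points. The triangle avoids the origin, so the quadratic form takes its minimum on an edge. Choose a nearly optimal mixture of two points, possibly equal, and replace each $x_\ell$ by $\min(x_\ell,s_t^{-1/2})$. By continuity, $s_{t+1}$ is close to $\rho_{t+1}$ when $s_t$ is close enough to $\rho_t$. By induction $s_L$ can be made arbitrarily close to $\rho_L$, and we take $c_i=1$ on the output layer.

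If $B=\{0\}$, then $q_\ell=1$, and the non-zero weights in each row of (17) are equal.

(iii) Let $0<x'<x$ and $b\ge0$. Let $\Theta$ be Gaussian with mean $bx/x'$ and variance $(x/x')^2-1$. Then $E\,\Phi(ux-\Theta)=\Phi(ux'-b)$ for all real $u$. In its second argument $F$ is even and $q$ is decreasing, so

$$F(ux',b)=E\,F(ux,|\Theta|),\qquad q(x',b)\ge E\,q(x,|\Theta|).$$

Differentiating at $u=0$ and $u=1$ gives $x'\chi(x',b)=E\,x\chi(x,|\Theta|)$.

Reweight the law of $|\Theta|$ by the density $F(x,|\Theta|)/F(x',b)$. Under the new law, $\lambda(x,|\Theta|)$ has mean $\lambda(x',b)$. By Jensen's inequality, $\tau(x,|\Theta|)$ has mean at most $\tau(x',b)$. The infimum in (14) is therefore unchanged if only $x=\rho_t^{-1/2}$ is allowed. In the construction we may then take $x_\ell=s_t^{-1/2}$, which means $c_i=1$. ∎

## 4. Dynamics and storage capacity

We first consider networks of unlimited depth.

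**Corollary 3.** *Let*

$$\gamma_\infty=\sup_{\rho>0}\ \sup_{(\lambda,\tau)\in C(\rho)}\frac{\rho(1-\lambda^2)}{\tau^2}.$$

*If $\gamma<\gamma_\infty$, the optimal output ratio $\rho_L^{-1/2}$ is bounded away from zero. If $\gamma>\gamma_\infty$, it is $O(L^{-1/2})$.*

*Proof.* The right side of (14) is non-decreasing in $\rho_t$. If $\gamma<\gamma_\infty$, some $\rho$ is mapped to a value at most $\rho$. Since $\tau^2\ge a$, this $\rho$ is at least $\rho_1$, so $\rho_t\le\rho$ for all $t$. If $\gamma>\gamma_\infty$, then $\rho_{t+1}\ge\rho_t+a(\gamma-\gamma_\infty)$. ∎

To describe $\lambda$, put

$$g(x)=e^{-x^2/2}\cosh bx,\qquad\bar g(x)=\int_0^1g(ux)\,du.$$

Since $\partial_xF=2\varphi(b)g$, we have

$$
\lambda=1+D/\bar g,\qquad D(x,b)=1-\bar g(x)-a[1-g(x)].\tag{19}
$$

For the binary network, $a=1$ and $B=\{0\}$, both $\lambda=g/\bar g$ and $\tau=1/F$ decrease with $x$. Then $\gamma_\infty=\max_x(F^2/x^2-\chi^2)$, which is the capacity $0.269$ found in [1]. No admissible wiring improves on it.

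For ternary patterns, what matters is whether $\lambda$ can be smaller than one. Define the *minimum threshold*

$$b_c(a)=\inf\{b\ge0:\ \lambda(x,b)<1\text{ for some }x>0\}.$$

The generating function $e^{bx-x^2/2}=\sum_n\mathrm{He}_n(b)x^n/n!$ of the Hermite polynomials gives

$$
D=\sum_{n\ge1}k_nx^{2n},\qquad k_n(b)=\Big(a-\frac1{2n+1}\Big)\frac{\mathrm{He}_{2n}(b)}{(2n)!}.\tag{20}
$$

Here $\mathrm{He}_2=b^2-1$, $\mathrm{He}_4=b^4-6b^2+3$ and $\mathrm{He}_6=b^6-15b^4+45b^2-15$. Let $b_0=\sqrt{3-\sqrt6}=0.741\ldots$ be the first positive zero of $\mathrm{He}_4$.

If $a>1/3$, then $k_1(0)<0$, so $\lambda(x,0)<1$ for small $x$. The remaining activities behave differently.

**Lemma 4.** *Let $a\le1/3$. Then $b_0\le b_c\le1$, and $\lambda(x,b)>1$ for all $x>0$ and $0\le b<b_c$. Moreover:*

*(i) $b_c=1$ for $a\le1/5$, and $b_c=b_0$ for $a=1/3$. In both cases $\lambda(x,b_c)>1$ for all $x>0$.*

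*(ii) For $1/5<a<1/3$, we have $b_c<1$ and $\lambda(x,b_c)\ge1$, with equality for some $x>0$.*

*Proof.* Put $y=x^2/2$. Differentiating $e^{-y}\sum_nd_ny^n/n!$ with respect to $y$ replaces $d_n$ by $d_{n+1}-d_n$. We use this fact three times.

First, for $0<b\le1$,

$$\frac{\partial_bg(x)}{bx^2}=e^{-y}\sum_{n\ge0}\frac{b^{2n}}{(2n+1)!!}\frac{y^n}{n!}$$

is strictly decreasing in $x$. Hence $\partial_bg(ux)>u^2\partial_bg(x)$ for $0<u<1$, and $\partial_b\bar g>\partial_bg/3\ge a\,\partial_bg$. Thus

$$
D(x,b)\text{ is strictly decreasing in }b\in[0,1].\tag{21}
$$

Second, $g$ itself has coefficients $d_n=b^{2n}/(2n-1)!!$, with $d_0=1$. Their second differences are

$$d_n\Big[1-\frac{2b^2}{2n+1}+\frac{b^4}{(2n+1)(2n+3)}\Big].$$

At $b=b_0$ this vanishes for $n=0$ and is positive for $n\ge1$. So $g$ is strictly convex in $y$, which gives $1-g(ux)>u^2[1-g(x)]$. Also $g<1$ for $x>0$ and $b\le1$. Integrating over $u$, we find

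$$D(x,b_0)>(1/3-a)(1-g)\ge0.$$

Third, at $b=1$,

$$-\frac{g'(x)}{x^3}=e^{-y}\sum_{n\ge0}\frac1{(2n+3)!!}\frac{y^n}{n!}$$

is strictly decreasing. Hence $1-g(ux)=-\int_0^xu\,g'(uv)\,dv>u^4[1-g(x)]$, and

$$D(x,1)>(1/5-a)(1-g).$$

Together with (21), these inequalities give $b_c\ge b_0$, and $b_c\ge1$ when $a\le1/5$.

The upper bounds follow from (20). If $a<1/3$ and $b>1$, then $k_1<0$. If $a=1/3$ and $b$ is slightly above $b_0$, then $k_1=0$ and $k_2<0$. This proves $b_c\le1$ and (i). By continuity $D(x,b_c)\ge0$, so (21) gives $D>0$ below $b_c$.

Finally, let $1/5<a<1/3$. Then $k_1(1)=0$ and $k_2(1)<0$, so $b_c<1$ by continuity. Choose $b_n\to b_c$ and $x_n$ with $D(x_n,b_n)<0$. The $x_n$ stay away from zero because $k_1(b_c)>0$. They are bounded because $D\to1-a$ as $x\to\infty$, uniformly for $b\le1$. Any limit point $x$ satisfies $D(x,b_c)=0$. ∎

Fix a required output ratio $X>0$ and a cap $b\ge0$ on the relative thresholds. The **optimal capacity** $\gamma_L$ is the supremum of the loads $\gamma$ for which some $[0,b]$-admissible network of depth $L$ has $x_i^L\ge X$ for all $i$ and all large $N$. Put

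$$\alpha_0(b)=\frac{2\varphi(b)^2}{\Phi(-b)},\qquad\text{so that }\ \alpha_0(0)=\frac2\pi.$$

By (5), $x^2\tau(x,b)^2\to1/\alpha_0(b)$ as $x\to0$, uniformly for bounded $b$.

**Theorem 5.** *Fix $a,b$ and $X$.*

*(i) If $a>1/3$ or $b>b_c$, then $\inf_L\gamma_L>0$.*

*(ii) If $1/5<a<1/3$ and $b=b_c$, then $L\gamma_L$ is bounded above and below by positive constants.*

*(iii) In all other cases, let $k_r$ be the first non-zero coefficient in (20). Then, as $L\to\infty$,*

$$
\gamma_L\sim\frac{\alpha_0(b)}{X^2\,(2rk_r)^{1/r}}\;L^{-1-1/r}.\tag{22}
$$

*These cases are listed in the table.*

| Activity | Cap | $r$ | $k_r$ | Decay of $\gamma_L$ |
|---|---|---|---|---|
| $a<1/3$ | $b<b_c$ | 1 | $(1-3a)(1-b^2)/6$ | $L^{-2}$ |
| $a=1/3$ | $b<b_0$ | 2 | $(b^4-6b^2+3)/180$ | $L^{-3/2}$ |
| $a<1/5$ | $b=1$ | 2 | $(1-5a)/60$ | $L^{-3/2}$ |
| $a=1/5$ | $b=1$ | 3 | $2/1575$ | $L^{-4/3}$ |
| $a=1/3$ | $b=b_0$ | 3 | $(\sqrt6-2)/315$ | $L^{-4/3}$ |

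*All the lower bounds on $\gamma_L$ are achieved by independent random dilution with one connectivity and one relative threshold per layer.*

*Proof.* Use the construction (17) with a single population, of ratio $x_t$ and relative threshold $b'$, on each hidden layer. By (18), $s_t=\gamma S_t$, where

$$
S_1=a,\qquad S_{t+1}=\lambda(x_t,b')^2S_t+\tau(x_t,b')^2.\tag{23}
$$

This network exists, and it meets the requirement on the output, provided that

$$
\gamma S_tx_t^2\le1\quad(1\le t<L),\qquad\gamma S_LX^2<1.\tag{24}
$$

For upper bounds put $R_t=\rho_t/\gamma$. By Theorem 2(i), every load that meets the requirement satisfies $\gamma\le1/(X^2R_L)$.

(i) Choose a constant $x_t=x$ and $b'\le b$ with $\lambda(x,b')<1$. Then $S_t$ is bounded, and one small $\gamma$ satisfies (24) for all $L$.

(ii) Lemma 4 gives $\lambda\ge1$ on $C(\rho)$ whenever $a\le1/3$ and $b\le b_c$. In all these cases,

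$$
R_t\ge at.\tag{25}
$$

This proves the upper bound. For the lower bound choose a constant $x$ with $\lambda(x,b_c)=1$, so that $S_t$ grows linearly.

(iii) *Lower bound.* Take $b'=b$ and $x_t=(2rk_rt)^{-1/(2r)}$, and put $A=(2rk_r)^{1/r}/\alpha_0(b)$. By (19) and (20),

$$\lambda(x_t,b)^2=1+\frac{1+o(1)}{rt},\qquad\tau(x_t,b)^2=(A+o(1))\,t^{1/r}.$$

The quantity $Z_t=S_t/t^{1+1/r}$ therefore obeys

$$Z_{t+1}=Z_t+\frac{A+o(1)-(1+o(1))Z_t}{t},$$

and hence $Z_t\to A$. For $\gamma<1/(X^2S_L)$ and $t<L$, we get $\gamma S_tx_t^2=O(\gamma L)=O(L^{-1/r})$. Thus (24) holds for large $L$, and $\gamma_L\ge1/(X^2S_L)$. This is the lower bound in (22).

*Upper bound.* Put $\kappa=k_r(b)/\alpha_0(b)^r$. We first show that thresholds below the cap do not help:

$$
\liminf_{x\to0}\ \inf_{0\le b'\le b}\ [\lambda(x,b')-1]\,\tau(x,b')^{2r}\ge\kappa.\tag{26}
$$

If $b<b_c$, the index $r$ is the same for all $b'\le b$, and the expression converges uniformly to $k_r(b')/\alpha_0(b')^r$. This limit is non-increasing in $b'$. Indeed, $(\ln\alpha_0)'\ge-2b'$, while in the two possible cases

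$$(\ln k_1)'=-\frac{2b'}{1-b'^2}\le-2b',\qquad(\ln k_2)'=-\frac{4b'(3-b'^2)}{3-6b'^2+b'^4}\le-4b'.$$

If $b=b_c$, we split the range of $b'$ and use (21). For $b'\le b_c-\varepsilon$ we have $D(x,b')\ge D(x,b_c-\varepsilon)$. The right side has a positive leading coefficient of index smaller than $r$, so the expression in (26) diverges uniformly on this range. For $b'\ge b_c-\varepsilon$ we use $D(x,b')\ge D(x,b_c)$ and the continuity of $\alpha_0$. Letting $\varepsilon\to0$ proves (26).

Fix $0<\kappa'<\kappa$. By (26), there is $x_0>0$ such that $\lambda-1\ge\kappa'\tau^{-2r}$ for $x\le x_0$ and $b'\le b$. For $x\ge x_0$, the difference $\lambda-1$ is bounded below by a positive constant. This follows from Lemma 4, compactness, and the bound $\lambda\ge2(1-a)\varphi(b)x$. Hence, for a sufficiently large constant $\tau_0$, all allowed neurons satisfy

$$
\lambda\ge1+\kappa'(\tau+\tau_0)^{-2r}.\tag{27}
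$$

The region (27) is convex, so it contains every $C(\rho)$. Equation (14) now gives

$$R_{t+1}-R_t\ \ge\ \inf_{\tau>0}\big[2\kappa'R_t(\tau+\tau_0)^{-2r}+\tau^2\big].$$

Use $\tau^2\ge(1-\varepsilon)(\tau+\tau_0)^2-\tau_0^2/\varepsilon$, minimize over $\tau+\tau_0$, and let $\varepsilon$ be arbitrarily small. As $R_t\to\infty$, we obtain

$$R_{t+1}-R_t\ge(1-o(1))\,(1+1/r)\,(2r\kappa'R_t)^{1/(r+1)}.$$

Thus $R_t^{r/(r+1)}$ increases by at least $(1-o(1))(2r\kappa')^{1/(r+1)}$ at each step. By (25), the errors tend to zero as $t\to\infty$, uniformly in $\gamma$. Summation gives

$$R_L\ge(1-o(1))\,(2r\kappa')^{1/r}L^{1+1/r}.$$

Letting $\kappa'\to\kappa$ completes the proof. ∎

The wiring that attains (22) is simple. Write $\tau_t=\tau(x_t,b)$. By (18), the connectivity $c_t$ of a hidden layer $t\ge2$ satisfies

$$\frac{\gamma}{c_t}=\gamma+\frac{x_t^{-2}-\gamma S_t}{\tau_{t-1}^2}\longrightarrow\alpha_0(b)\qquad(t,L\to\infty).$$

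Synapses are therefore deleted until the load per connection is close to $\alpha_0(b)$. The resulting noise keeps the mean response of the neurons nearly linear, and a fully connected output layer averages this noise away.

We compare this optimum with uniform wirings, and show that the sign condition cannot be dropped.

**Proposition 6.** *(i) Let $a<1/3$ and $b<b_c$. Consider the fully connected network $w_{ij}^t=1/N$ with one relative threshold in $[0,b]$ per hidden layer. There is $\delta=\delta(a,b)>0$ such that $(x^L)^{-2}\ge\delta(L-1)$ for every $\gamma>0$.*

*(ii) Let $a\le1/3$ and $a_0=\min\{a,2\Phi(-1)\}$. Consider the model of [11] at zero temperature, with any $c\in(0,1]$ and a uniform threshold $\theta$. If $\theta^2<b_c^2a_0\alpha$, the limiting overlap on layer $L$ is at most $\mathrm{erf}\big((2\alpha caL)^{-1/2}\big)$.*

*(iii) Let $a\le1/3$ and $X>0$, and allow weights in $\{-1,0,1\}$. Then there is a load $\gamma>0$ at which networks with zero hidden thresholds reach the output ratio $X$ at every depth.*

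*Proof.* (i) Here $(x^{t+1})^{-2}=\lambda^2(x^t)^{-2}+\gamma\tau^2$. Take $\delta=\inf(\lambda^2-1)/x^2$ over $x>0$ and $b'\le b$. This is positive, because $k_1>0$ controls small $x$, Lemma 4 controls intermediate $x$, and $\lambda\ge2(1-a)\varphi(b)x$ controls large $x$.

(ii) By (8), $(\Delta_i^{t+1})^2\ge(\alpha-o(1))\min_jq_j^t$. Thus $\min_jq_j^t\ge a_0$ implies $b_i^{t+1}\le b_c\le1$ for large $N$, which in turn gives $q_i^{t+1}\ge2\Phi(-1)\ge a_0$. Since $q_j^0=a$, the network is $[0,b_c]$-admissible. Now apply (25), Theorem 2(i) and Proposition 1.

(iii) The function $\lambda(x,0)$ is not constant. We can therefore choose $x_1,x_2$ and real $\pi_1,\pi_2$ with

$$\pi_1+\pi_2=1,\qquad\pi_1\lambda_1+\pi_2\lambda_2=0.$$

Put $\bar\tau=\sum_\ell|\pi_\ell|\tau_\ell$ and $n_\ell=|\pi_\ell|\tau_\ell/\bar\tau$, and multiply (17) by the sign of $\pi_\ell$. Since $q_\ell=1$, the rows can be rescaled to take values in $\{-1,0,1\}$. The derivation of (18) is unchanged and gives $s_{t+1}=\gamma\bar\tau^2$, while $s_1=\gamma a\le\gamma\bar\tau^2$. Every load with $\gamma\bar\tau^2<\min(x_1^{-2},x_2^{-2},X^{-2})$ works. ∎

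The cancellation in (iii) uses the same idea as the divergence-free estimators of Ma and Ping [13].

For $a\le1/5$, part (ii) bounds the critical load for unlimited depth by $\alpha_c\le\theta^2/a$, at every connectivity $c>0$. It also shows that extreme dilution is a singular limit. At $\theta=0$ and $a\le1/3$, the critical load vanishes for every $c>0$. Setting $c=0$ in (12) gives instead $m^{t+1}=\mathrm{erf}(m^t/\sqrt{2\alpha})$ after the first step, which retrieves for all $\alpha<2/\pi$ [2].

## 5. Summary and conclusions

We reduced the optimization of the three-state layered Hebbian network, over all non-negative pattern-independent wirings without dominant inputs, to the scalar recursion (14). The bound holds because every neuron of a layer carries noise along one common direction, in an amount at least proportional to its signal. Averaging with non-negative weights cannot remove this noise.

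The results mark the limits of the benefits of dilution found in [11]. With unrestricted thresholds and non-negative gains, deleting synapses cannot increase the number of patterns stored per neuron. For $a\le1/3$, no dilution makes up for relative thresholds capped at $b_c(a)$. In particular, for $a\le1/5$, retrieval through unlimited depth requires neurons that fire with probability below $2\Phi(-1)\approx0.317$ when their pattern bit is zero. Below the minimum threshold, a layer-dependent dilution still attains the sharp capacity (22). The phase diagrams of [11], drawn for $a=1/2$, lie outside this range of activities.

All our statements concern zero temperature, with $N\to\infty$ taken before $L\to\infty$. We have not determined whether the second population in Theorem 2 is ever necessary, nor the best wiring under a prescribed number of synapses.
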